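# K-Means with Distributed Dimensions: The Price of a Grid Is 2 + √2

Claude

*Autonomous unpublished manuscript*

## Abstract

In k-means with distributed dimensions, each of $T$ parties holds some coordinates of every point, and a server must output the centers and the assignment. Ding, Liu, Huang and Li let each party attach one of $k$ labels to each point, and then cluster the resulting grid. They obtain the ratio $9+\epsilon$ in one round and $5+\epsilon$ with a further exchange. We determine the limit of this approach. We give a randomized one-round algorithm with the communication cost of their first algorithm and expected ratio $2+\sqrt2+\epsilon$. We then show that $2+\sqrt2$ is optimal for large $k$: no solution that is constant on the cells of a grid has a smaller worst-case ratio, even if each party uses $O(k)$ labels chosen with knowledge of the whole input. Finally, when $k$ is a large power of two and $n$ is large, no one-round protocol of any form achieves a ratio below $3-o(1)$ with $\log k+o(\log\log k)$ bits per point from each party.

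## 1. Introduction

The attributes of a data set are often stored on different machines. No machine can then compute the distance between two points, and even assigning the points to known centers requires communication.

Ding et al. (2016) proposed a very economical way to run k-means in this setting. Every party clusters its own coordinates into $k$ groups and reports the labels and the centers. The labels place each point in a cell of a $k\times\cdots\times k$ grid, and the server merges the cells into $k$ clusters. A party spends about $\log k$ bits per point. This is the least possible in the worst case, because a single party may hold $k$ distinct values in an arbitrary order, and any finite ratio then requires the server to recover them.

We ask how well one can cluster at this cost. A party need not send its best local clustering, and the server need not choose the best clustering of the grid. Both gain by deviating, and the best ratio for a grid turns out to be $2+\sqrt2\approx3.414$.

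### 1.1. Formulation

The input is a matrix $P\in\mathbb R^{n\times d}$ whose rows $p_1,\dots,p_n$ may repeat. Party $l\in[T]$ holds a block $P_l$ of $d_l$ columns, with rows $p_i^l$. A *solution* is a matrix $Y$ of the same shape with at most $k$ distinct rows. Its $i$-th row is the center assigned to $p_i$. The cost is $\|P-Y\|^2$ in the Frobenius norm, and OPT is the minimum cost. Logarithms have base 2.

We call $Y$ a *$K$-grid solution* if there are maps $q_l:\mathbb R^{d_l}\to[K]$ such that the $i$-th row of $Y$ depends only on $(q_1(p_i^1),\dots,q_T(p_i^T))$. The maps are arbitrary and may depend on all of $P$. The *price of a grid* is the supremum, over all $k$, $T$ and inputs with $\mathrm{OPT}>0$, of the cost of the best $k$-grid solution divided by OPT. When ties are broken consistently, both algorithms of Ding et al. return $k$-grid solutions.

**Communication model:** Parties talk only to the server. In a *one-round* protocol, each party sends one message, which depends on its input and on random coins. The coins may be public. As in (Ding et al., 2016), a number costs one word. Section 5 counts bits.

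**Note:** The ratio of a randomized protocol refers to its expected cost. The cost is that of the assignment the server outputs. Our lower bounds do not cover the variant in which the server outputs only centers and the points are reassigned for free.

### 1.2. Prior Work

Table 1 lists the closest results. Ding et al. also prove an $\Omega(nT)$ communication bound in a certain parameter range. It holds for every finite ratio, so it does not say which constants are attainable.

Curtin et al. (2020) use the same grid for relational data. They improve the dependence on the quality of the k-means subroutine, but their ratio with exact subroutines is again 9. Li et al. (2023) give a differentially private version. We know of no earlier ratio below 9 at the cost of the one-round grid algorithm, and none below 5 for grid solutions.

Random projection achieves $1+\epsilon$ with more communication (Cohen et al., 2015; Makarychev et al., 2019). Huang et al. (2022) compute centers with sublinear communication under an assumption on the data, without producing the assignment.

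| Reference | Approximation ratio | Communication (words) |
|---|---|---|
| Ding et al. (2016), one round | $9+\epsilon$ | $Tn+kd$ |
| Ding et al. (2016), interactive | $5+\epsilon$ | $2Tn+k^Td$ |
| Projection of Makarychev et al. (2019) | $1+\epsilon$ | $O(Tn\,\epsilon^{-2}\log(k/\epsilon))+kd$ |
| Theorem 1, one round | $2+\sqrt2+\epsilon$ (expected) | $Tn+kd$ |

*Table 1.* Algorithms for k-means with distributed dimensions.

**Other Related Work.** Our algorithm uses an iteration in the style of Frank & Wolfe (1956) and of herding (Welling, 2009). Its implicit objective combines an average loss with the loss of the average, as in Q-aggregation (Dai et al., 2012). Lemma 3 assembles four known tools:

- the Gaussian kernel of Schoenberg (1938);
- finite-dimensional models of free group representations, in the spirit of Choi (1980);
- the matching of minimal nets (Milman & Schechtman, 1986);
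- mod 2 homology covers (Arzhantseva et al., 2012).

### 1.3. Our Contributions

We first give a one-round algorithm with expected ratio $2+\sqrt2+\epsilon$ (Section 2). Each party still sends $n$ labels and $k$ centers, and the output is a $k$-grid solution. The running time is polynomial for constant $k$ and $\epsilon$. Two small examples show that the parties must give up local optimality to get below 5, and that the ratios 9 and 5 of Ding et al. are tight (Section 3).

Our main result is the matching lower bound (Section 4). For every constant $B$ and all large $k$, there is a two-party instance on which every $Bk$-grid solution costs at least $(2+\sqrt2-\epsilon)\mathrm{OPT}$. The bound concerns the solutions themselves, so more rounds or more computation cannot avoid it.

Finally, we drop all assumptions on the form of the messages (Section 5). For $k$ a large power of two and $n$ large, a one-round protocol with ratio $3-\epsilon$ needs $\log k+\Omega_\epsilon(\log\log k)$ bits per point from one party.

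## 2. $(2+\sqrt2+\epsilon)$-Approximation

A grid algorithm moves each point twice, first to its grid point and then to its final center. The ratio is worst when the two moves have the same direction. We therefore let every machine sample from a distribution over solutions that balances a small error against a small *mean* error.

Fix $\eta\in(0,1/12]$. Let $\mathcal A$ be a deterministic $(1+\eta)$-approximation for centralized k-means that gives equal rows equal centers. For constant $k$ and $\eta$, polynomial time suffices: try as centers the means of all multisets of $\lceil1/\eta\rceil$ rows (Inaba et al., 1994).

**Algorithm 1** HEDGE$(Z,a)$

1. Set $r=\lceil\eta^{-2}\rceil$ and $m_0=0$.
2. For $t=1,\dots,r$, compute $Y_t=\mathcal A(Z-am_{t-1})$, $\;y_t=Y_t-Z$, and $m_t=(1-\eta)m_{t-1}+\eta y_t$.
3. Return $Y_t$ for a uniformly random $t\in[r]$.

**Algorithm 2** HEDGED-GRID

1. Party $l$ computes $G_l=\text{HEDGE}(P_l,\sqrt2-1)$ and sends its labels and centers.
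2. The server forms $G=(G_1,\dots,G_T)$ and returns $\text{HEDGE}(G,1/\sqrt2)$.

**Theorem 1.** *For all $k$, $T$ and $\epsilon\in(0,1)$, HEDGED-GRID with a suitable $\eta=\Theta(\epsilon)$ uses one round and $Tn+kd$ words. It returns a $k$-grid solution of expected cost at most $(2+\sqrt2+\epsilon)\mathrm{OPT}$.*

The proof applies the following lemma twice.

**Lemma 1.** *Let $a\in[1/3,1]$, let $C$ have at most $k$ distinct rows, and put $c=C-Z$ and $y=\mathrm{HEDGE}(Z,a)-Z$. Then $\mathbb E\|y\|^2\le4\|c\|^2$, and for every matrix $w$,*

$$\mathbb E\big[\|y\|^2-2\langle y,w\rangle\big]\le\|c\|^2+\frac{\|ac-w\|^2}{2a}+26\eta\big(\|c\|^2+\|w\|^2\big).$$

*Proof.* The guarantee of $\mathcal A$ reads $\|y_t+am_{t-1}\|^2\le(1+\eta)\|c+am_{t-1}\|^2$. Hence

$$\|y_t\|^2+2a\langle y_t,m_{t-1}\rangle\le(1+2\eta)\|c\|^2+2a\langle c,m_{t-1}\rangle+2\eta\|m_{t-1}\|^2.\tag{1}$$

The update rule gives

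$$2\langle y_t,m_{t-1}\rangle=2\|m_{t-1}\|^2+\frac{\|m_t\|^2-\|m_{t-1}\|^2}{\eta}-\eta\|y_t-m_{t-1}\|^2.\tag{2}$$

Let $\bar y,\bar m,\nu,\mu$ be the averages over $t\in[r]$ of $y_t$, $m_{t-1}$, $\|y_t\|^2$, $\|m_{t-1}\|^2$. Put $\theta=1/(\eta r)\le\eta$, so that $\bar y=\bar m+\theta m_r$. Summing $\|m_t\|^2\le(1-\eta)\|m_{t-1}\|^2+\eta\|y_t\|^2$ shows that $\mu\le\nu$. Substituting (2) into (1) and averaging gives

$$\nu+2a\mu+a\theta\|m_r\|^2\le(1+2\eta)\|c\|^2+2a\langle c,\bar m\rangle+6\eta\nu.$$

Since $\mu\ge\|\bar m\|^2$,

$$\begin{aligned}\nu-2\langle\bar y,w\rangle&\le(1+2\eta)\|c\|^2+6\eta\nu+\big(2\langle\bar m,ac-w\rangle-2a\|\bar m\|^2\big)-\theta\big(2\langle m_r,w\rangle+a\|m_r\|^2\big)\\&\le(1+2\eta)\|c\|^2+6\eta\nu+\frac{\|ac-w\|^2}{2a}+3\eta\|w\|^2.\end{aligned}$$

Taking $w=0$ gives $\nu\le4\|c\|^2$. Substituting this bound completes the proof. □

*Proof of Theorem 1.* Party $l$ sends $n+kd_l$ words. By induction on $t$, rows that are equal in $Z$ are equal in every $Y_t$. So the output $Y$ is a $k$-grid solution.

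Let $C$ be optimal, and put $c=C-P$ and $y=G-P$. Write $\kappa=1/\sqrt2$ and $b=\sqrt2-1$. Each block of $C$ has at most $k$ distinct rows. Apply Lemma 1 to party $l$ with $a=b$ and $w=bc_l$, and sum over $l$:

$$\mathbb E\big[\|y\|^2-2b\langle y,c\rangle\big]\le(1+O(\eta))\|c\|^2,\qquad\mathbb E\|y\|^2\le4\|c\|^2.\tag{3}$$

Now condition on $G$ and apply Lemma 1 to the server. Here $C-G=c-y$, and we take $w=P-G=-y$. Up to an additive $O(\eta)(\|c\|^2+\|y\|^2)$, the conditional expectation of $\|Y-P\|^2$ is at most

$$\begin{aligned}\|y\|^2+\|c-y\|^2+\frac{\|\kappa c+(1-\kappa)y\|^2}{2\kappa}&=\Big(1+\frac{3\kappa}2\Big)\|y\|^2-(1+\kappa)\langle y,c\rangle+\Big(1+\frac\kappa2\Big)\|c\|^2\\&=\Big(1+\frac{3\kappa}2\Big)\big(\|y\|^2-2b\langle y,c\rangle\big)+\Big(1+\frac\kappa2\Big)\|c\|^2.\end{aligned}$$

By (3), the expected cost is at most $(2+2\kappa+O(\eta))\mathrm{OPT}$. □

## 3. Tightness of the Ratios 9 and 5

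Our examples fix the centers by repeating points many times.

**Fact 1.** *Suppose $P$ contains $k$ distinct points, called anchors, each repeated $W$ times. In a solution of cost at most $\Gamma$, every anchor has a center within distance $\sqrt{\Gamma/W}$. If this is less than half the least distance between anchors, there are no other centers.*

**Proposition 1.** *Let $k=3$ and $T=d=2$. Suppose each party sends an optimal local solution, giving equal projections equal labels.*

1. *No rule that is constant on the resulting cells has a ratio below 5.*
2. *No deterministic server that sees only these messages has a ratio below 9.*

*Proof.* Fix $t\in(0,1/2)$. Place anchors at $(-1,2)$, $(1,2)$ and $(0,0)$, and let $W\to\infty$.

For the first claim, add the two points $(\pm t,2)$. By Fact 1, party 1 puts both in the cluster of $0$, so they share a cell. Serving them by one center costs at least $(1-t)^2+(1+t)^2-o(1)$, while $\mathrm{OPT}\le2(1-t)^2$.

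For the second claim, add only the point $(\sigma t,2)$, where $\sigma=\pm1$, and move the third anchor to $(-\sigma t/W,0)$. The centers of party 1 are exactly $-1,0,1$, and neither message depends on $\sigma$. By Fact 1, the output costs at least $(1+t)^2-o(1)$ for one value of $\sigma$, while $\mathrm{OPT}\le(1-t)^2$.

Letting $t\to1/2$ gives both claims. □

## 4. Lower Bound

Write $\rho=2+\sqrt2$.

**Theorem 2.** *For every integer $B\ge1$, every $\epsilon>0$ and all sufficiently large $k$, there is an instance with $T=2$, $d_2=1$ and $\mathrm{OPT}>0$ on which every $Bk$-grid solution costs at least $(\rho-\epsilon)\mathrm{OPT}$.*

An input has only finitely many partitions, so we may let $\epsilon\to0$ in Theorem 1. The two theorems then give the following.

**Corollary 1.** *The price of a grid is $2+\sqrt2$.*

The instance comes from a bipartite graph of *sites* and *hubs*, embedded in the space of party 1. Each site is at distance about 1 from $N$ hubs. Party 2 holds a color that selects one of them, and every other hub of that color is at squared distance at least about $\rho$ from the site. The graph has large girth and few colors, so a label and a color rarely identify the selected hub.

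We first build the pattern of colors. We then build the geometry on an infinite tree and transfer it to a finite graph.

### 4.1. The Color Graph

Fix $N\ge3$ and a prime $s>N$, and let $\mathbb F=\mathbb F_s$. For $i\in[N]$, define $L_i:\mathbb F^{N-1}\to\mathbb F^{N-2}$ by $(L_i\tau)_m=i\tau_{m+1}-i^2\tau_m$.

The graph $H$ has sites $(w,\tau)\in\mathbb F^{N-2}\times\mathbb F^{N-1}$ and hubs $(i,u)\in[N]\times\mathbb F^{N-2}$. We call $i$ the *type* of the hub. The site $(w,\tau)$ is adjacent to $(i,w+L_i\tau)$ for each $i$. There are $s^{2N-3}$ sites and $Q=Ns^{N-2}$ hubs, so

$$Q^2/s^{2N-3}=N^2/s.\tag{4}$$

For $i\ne j$ we have $((L_i-L_j)\tau)_m=(i-j)(\tau_{m+1}-(i+j)\tau_m)$. This map is onto. Hence any two hubs of different types have a common neighbor, and $H$ is connected. The kernel is spanned by
$$v_{ij}=(1,\,i+j,\,\dots,\,(i+j)^{N-2}).$$

For fixed $i$, the vectors $v_{ij}$ with $j\ne i$ form a Vandermonde basis of $\mathbb F^{N-1}$. Writing $\tau=\sum_{j\ne i}z_jv_{ij}$, we index the neighbors of any hub of type $i$ by $z\in\mathbb F^{[N]\setminus\{i\}}$. This gives the following.

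**Fact 2.** *Two distinct neighbors of a hub of type $i$ share their hub of type $j\ne i$ exactly when their indices differ only in coordinate $j$.*

### 4.2. Embedding the Universal Cover

A *cover* of $H$ is a graph with a homomorphism onto $H$ that is bijective on the neighborhood of each vertex. Types and indices lift to every cover. Let $\mathbb T$ be the universal cover, which is a tree.

Put $\alpha=\sin(\pi/8)$ and $\beta=\cos(\pi/8)$. We use the identities

$$2\alpha\beta=\tfrac1{\sqrt2},\qquad2\alpha^2=(\beta-\alpha)^2=1-\tfrac1{\sqrt2},\qquad\sqrt2\beta-\alpha=\beta,\qquad4\beta^2=\rho.$$

**One hub.** Fix a type $i$, and take orthonormal vectors $g_*$ and $g_a$ for $a\in\mathbb F$. For an index $z$ and $m\in[N]$, define

$$f_m(z)=\bigotimes_{j\ne i}u_j,\qquad u_j=\begin{cases}\beta g_*-\alpha g_{z_j}&\text{if }j=m,\\\alpha g_*+\beta g_{z_j}&\text{otherwise.}\end{cases}$$

Let $M(z,z')$ be the $N\times N$ matrix with entries $\langle f_m(z),f_{m'}(z')\rangle$.

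In factor $j$, the inner products between the two possible vectors for $z$ and the two for $z'$ form a $2\times2$ matrix. It is the identity if $z_j=z'_j$, and the rank-one projection $J=(\alpha,\beta)^\top(\alpha,\beta)$ otherwise. So $M(z,z')$ is a principal submatrix of a tensor product of orthogonal projections. It is therefore symmetric, with $0\preceq M(z,z')\preceq I$ and $M(z,z)=I$.

If $z$ and $z'$ differ only in coordinate $j$, call the matrix $M^{ij}$. It is block diagonal, equal to $J$ on coordinates $(i,j)$ and to $\alpha^2I$ on the rest. If they differ in coordinate $j$ and possibly elsewhere, then $M(z,z')\preceq M^{ij}$.

Evaluating the quadratic form of $M^{ij}$ shows that every $M=M(z,z')$ with $z\ne z'$ satisfies

$$\|Mb\|^2\le b^\top Mb\le\alpha^2\|b\|^2\qquad\text{for }b=e_i\text{ and }b=\pm(e_m-e_i),\ m\ne i.\tag{5}$$

**The tree.** We attach a standard Gaussian vector $\xi_x\in\mathbb R^N$ to each site $x$ of $\mathbb T$. The neighbors of a hub are jointly Gaussian with cross-covariances $M(z,z')$. This is a valid covariance because it is a Gram matrix.

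The marginals agree, so these laws can be glued along the tree, with the branches at each site $x$ conditionally independent given $\xi_x$. Along a path, the vectors form a Markov chain. Consecutive ones satisfy $\mathbb E[\xi'\mid\xi]=M\xi$ in both directions, with conditional covariance $I-M^2$.

Since $\mathbb T$ is a tree, there is a map $\psi$ from its vertices to the Hilbert space $L^2$ such that

$$\psi(x)-\psi(c)=e_i^\top\xi_x\qquad\text{whenever }c\text{ is the hub of type }i\text{ adjacent to }x.$$

Every edge has length 1. The distance between two vertices depends only on the image in $H$ of the path between them.

**Lemma 2.** *If a site $x$ and a hub $c$ of $\mathbb T$ are not adjacent but their images in $H$ are, then $\|\psi(x)-\psi(c)\|^2\ge\rho$.*

*Proof.* Write the path as $x=x_0,c_1,x_1,\dots,x_{r-1},c_r=c$, with $r\ge2$. Let $i_t$ be the type of $c_t$. Consecutive types differ. With $\xi_t=\xi_{x_t}$,

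$$S:=\psi(x)-\psi(c)=\sum_{t=0}^{r-1}b_t^\top\xi_t,\qquad b_0=e_{i_1},\quad b_t=e_{i_{t+1}}-e_{i_t}\ \ (t\ge1).$$

Let $M_t$ be the cross-covariance of $\xi_{t-1}$ and $\xi_t$. Inequality (5) applies to $M_t$ with both $b_{t-1}$ and $b_t$.

*Case $r=2$.* The images of $x_0$ and $x_1$ are distinct, and both are adjacent to the images of $c_1$ and $c_2$. By Fact 2, $M_1=M^{i_1i_2}$. Hence $\mathbb ES^2=3+2(\alpha\beta-\alpha^2)=\rho$.

*Case $r=3$.* The three cross terms are $b_0^\top M_1b_1$, $b_1^\top M_2b_2$ and $b_0^\top M_1M_2b_2$. By (5) and Cauchy–Schwarz, their absolute values are at most $\sqrt2\alpha^2$, $2\alpha^2$ and $\sqrt2\alpha^2$. Thus
$$\mathbb ES^2\ge5-2\alpha^2(2+2\sqrt2)=5-\sqrt2>\rho.$$

*Case $r\ge4$.* Reveal $\xi_2,\dots,\xi_{r-2}$ first, and then $\xi_1$, $\xi_0$ and $\xi_{r-1}$ in turn. The last three increments of the Doob martingale of $S$ are

$$(b_1+M_1b_0)^\top(\xi_1-M_2\xi_2),\qquad b_0^\top(\xi_0-M_1\xi_1),\qquad b_{r-1}^\top(\xi_{r-1}-M_{r-1}\xi_{r-2}).$$

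Whenever (5) applies, $\|(I-M^2)^{1/2}b\|\ge\beta\|b\|$. Also $\|M_1b_0\|\le\alpha$. So the increments have $L^2$ norms at least $\sqrt2\beta-\alpha=\beta$, $\beta$ and $\sqrt2\beta$, respectively. They are orthogonal, so $\mathbb ES^2\ge4\beta^2=\rho$. □

### 4.3. A Finite Model

**Lemma 3.** *For every $g$ and every $\delta\in(0,1)$, there is a finite cover $H'$ of $H$ with girth greater than $g$, and a map $\phi$ from its vertices to a Euclidean space, such that:*

1. *$\|\phi(x)-\phi(c)\|^2\le1+\delta$ for every edge $xc$;*
2. *$\|\phi(x)-\phi(c)\|^2\ge\rho-\delta$ whenever a site $x$ and a hub $c$ are not adjacent but their images in $H$ are.*

*Proof.* Fix an integer $\ell\ge\max(g,8/\delta)$. Call a walk *short* if it is non-backtracking and has length at most $\ell$.

*Step 1: pass to a sphere.* By Schoenberg's theorem, the kernel $e^{-t\|u-v\|^2}$ is positive semidefinite on a Hilbert space for every $t>0$. So for every $\Lambda>0$ there are vectors $\Psi(u)$, $u\in\mathbb T$, with
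$$\langle\Psi(u),\Psi(v)\rangle=\Lambda\exp\big(-\|\psi(u)-\psi(v)\|^2/(2\Lambda)\big).$$
Take $\Lambda$ so large that, for the ends of every short walk, the squared distances under $\Psi$ and $\psi$ differ by at most $\delta/4$.

*Step 2: pass to finite dimension.* Let $v$ be a vertex of $H$. The short walks $\omega$ from $v$ index the ball of radius $\ell$ around any lift of $v$. The Gram matrix of $\Psi$ on this ball does not depend on the lift. Realize it by vectors $h_v(\omega)\in\mathbb R^D$, with the same $D$ for all $v$. Write $h_v$ for the vector of the empty walk.

For an edge $uv$, the balls around adjacent lifts overlap, and the overlap has been realized twice with the same Gram matrix. So some orthogonal matrix $R_{uv}$ carries the realization at $v$ to the one at $u$. Take $R_{vu}=R_{uv}^{-1}$. By induction, every short walk $\omega=v_0\cdots v_m$ satisfies

$$R_{v_0v_1}\cdots R_{v_{m-1}v_m}h_{v_m}=h_{v_0}(\omega).\tag{6}$$

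*Step 3: pass to a finite graph.* Let $\mathcal N$ be a $\zeta$-net of minimum size in the orthogonal group $O(D)$, in the operator norm. For any orthogonal $R$, the set $\mathcal NR$ is also a minimum net. Join its elements to those of $\mathcal N$ within distance $2\zeta$. Hall's condition holds, since replacing a violating subset of $\mathcal NR$ by its neighbors would give a smaller net.

Hence each edge $uv$ has a permutation $\pi_{uv}$ of $\mathcal N$ with $\|\pi_{uv}(A)-AR_{uv}\|\le2\zeta$ for all $A$. We may take $\pi_{vu}=\pi_{uv}^{-1}$.

Let $H_1$ be the cover with vertices $(v,A)\in V(H)\times\mathcal N$ and edges $(u,A)\sim(v,\pi_{uv}(A))$. Put $\phi_1(v,A)=Ah_v$. If a short walk starts at $(v,A)$ and has image $\omega$, then by (6) its end is mapped within $2\zeta\ell\sqrt\Lambda$ of $Ah_v(\omega)$. For small $\zeta$ we obtain the following property.

> (∗) The squared $\phi_1$-distance between the ends of a short walk is within $\delta/2$ of the squared $\psi$-distance between the ends of its lift to $\mathbb T$.

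Property (∗) passes to covers. Free groups are residually finite, so a component of $H_1$ has a finite connected cover $H_2$ of girth greater than $\ell$.

*Step 4: separate distant vertices.* On $V(H_2)\times\{0,1\}^{E(H_2)}$, join $(u,\sigma)$ to $(v,\sigma\oplus e_{uv})$ for each edge $uv$. Let $H'$ be a component of this graph. It covers $H_2$, so its girth exceeds $\ell$. Put
$$\phi(v,\sigma)=\big(\phi_1(v),\sqrt{\delta/2}\;\sigma\big).$$
The first claim follows from (∗).

For the second claim, consider a site $(x,\sigma)$ and a hub $(c,\sigma')$. They are joined by a walk, so $\sigma\oplus\sigma'$ is an edge set of $H_2$ whose odd-degree vertices are exactly $x$ and $c$. If this set has more than $\ell$ edges, the squared distance is at least $\ell\delta/2\ge4$.

Otherwise the set has no cycle, so it is a single path from $x$ to $c$. This path lifts to a short walk from $(x,\sigma)$ to $(c,\sigma')$. The walk has more than one edge, because these vertices are not adjacent. Lemma 2 and (∗) finish the proof. □

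### 4.4. The Instance

*Proof of Theorem 2.* Choose $N\ge3$ and $\delta\in(0,1)$ with
$$(1-2/N)(\rho-2\delta)\ge(1+\delta)(\rho-\epsilon),$$
and choose a prime $s\ge2BN^2$. Apply Lemma 3 with $g=2Q$.

Given a large $k$, replace $H'$ by a disjoint union of far-apart translates, so that its number $k'$ of hubs satisfies $k/2\le k'\le k$. The conclusions of Lemma 3 still hold. Let $n_0$ be the number of sites. All fibers of a cover of the connected graph $H$ have the same size, so (4) gives

$$BkQ\le2Bk'Q=2Bn_0N^2/s\le n_0.\tag{7}$$

Number the hubs of $H$ by $[Q]$. The *color* $\chi(c)$ of a hub of $H'$ is the number of its image. The instance consists of:

- an anchor $(\phi(c),2\chi(c))$ for each hub $c$, and $k-k'$ further anchors far away, each repeated $W$ times;
- one *probe* $(\phi(x),2\chi(c))$ for each edge $xc$.

Party 2 holds the last coordinate, and party 1 holds the rest.

The probe of $xc$ is at squared distance at most $1+\delta$ from the anchor of $c$. Hence $\mathrm{OPT}\le(1+\delta)Nn_0$.

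The same probe is at squared distance at least $\rho-\delta$ from every other anchor. For a hub of another color, the last coordinate contributes at least 4. Another hub of the same color is not adjacent to $x$, so Lemma 3 applies. In particular, the anchors are distinct.

Consider a $Bk$-grid solution. We may assume that it costs at most $4Nn_0$. By Fact 1, for large $W$ each center is as close as we wish to an anchor. Call the probe of $xc$ *correct* if its center is the one near the anchor of $c$. Take $W$ so large that every incorrect probe costs at least $\rho-2\delta$.

Fix a label $u$ of party 1, and let $n_u$ be the number of sites $x$ with $q_1(\phi(x))=u$. Probes of these sites that have the same color lie in the same cell. So all probes of these sites together use at most $Q$ centers.

The correct ones among them are thus edges of a subgraph of $H'$ with $n_u$ sites and at most $Q$ hubs. A cycle in this subgraph would have length at most $2Q$. So it is a forest and has at most $n_u+Q$ edges.

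Summing over $u$ and using (7), at most $n_0+BkQ\le2n_0$ probes are correct. The cost is therefore at least
$$(N-2)n_0(\rho-2\delta)\ge(\rho-\epsilon)\mathrm{OPT}.$$
Every grid solution has positive cost, so Theorem 1 also shows that $\mathrm{OPT}>0$. □

## 5. The Bit Complexity

With words of $L$ bits, party $l$ sends $n\lceil\log k\rceil+kd_lL$ bits in HEDGED-GRID, as in the first algorithm of Ding et al. A protocol could use these bits differently, for instance by encoding many points jointly or by sending hashes. Theorem 2 does not cover such protocols. The next theorem does, with the constant 3.

**Theorem 3.** *For every $\epsilon>0$ there are $c_0>0$ and $D_0$ with the following property. Let $k=2^D$ with $D\ge D_0$, let $T=2$ and $d=D+1$, and let $n$ be sufficiently large. Then no randomized one-round protocol in which party 1 sends at most $n(\log k+c_0\log\log k)$ bits has ratio $3-\epsilon$.*

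*Proof.* We choose a small $\eta$ depending on $\epsilon$, and then a small $\gamma$ depending on $\eta$. We put $c_0=\eta\gamma$, and take first $D$ and then $n$ large. Let $m=\lceil\gamma n\rceil$.

**The input.** The *corners* are the $k$ points $(v,D\prod_jv_j)$ with $v\in\{\pm1\}^D$. Each input point starts as an independent uniform corner. In each of the first $m$ points, the *probes*, we replace a uniformly random coordinate of $v$ by 0.

Write point $i$ as $(X_i,DS_i)$. Party 1 holds $X$ and party 2 holds the last coordinate. Always $\mathrm{OPT}\le m$.

Suppose a protocol has ratio $3-\epsilon$. Fix its coins so that its expected cost $\Gamma$ on this distribution is at most $(3-\epsilon)m$. Let $\Pi$ be the message of party 1. The output is a function of $(\Pi,S)$.

For a probe, $S_i$ is uniform and independent of $X$ and of the other signs. So the conditional Shannon entropy is $\mathsf H(X\mid S)=n(D-1)+m\log D$, and

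$$\mathsf H(X\mid\Pi,S)\ge(m-c_0n)\log D-n-1.\tag{8}$$

We contradict (8) by giving a short encoding of $X$.

**Encoding a point from its center.** Let $(x,D\sigma)$ be served by $y$ at cost $f$. Call $j\in[D]$ *soft* if $|y_j|<1-\eta$. There are at most $1+f/\eta^2$ soft coordinates.

Among the other coordinates, let $\iota\in\{0,1\}$ count those with $x_j=0$, and let $h$ count those with $x_jy_j<0$. Put $t=\iota+h$ and $F=f/(1-\eta)^2$. Then

$$F\ge\iota+4h\ge4t-3.\tag{9}$$

Given $y$, we describe $x$ by its soft coordinates and by the $t$ other places where it differs from the sign of $y$. A prefix code does this in $t\log D+O((1+f)/\eta^2)$ bits. For a point that is not a probe, $t=h\le F/2$.

**Few probes are exceptional.** A center is *pinned* if it is within $\eta$ of a corner, and *free* otherwise. A pinned center has no soft coordinate. A probe is *exceptional* if $f>1/\eta$, or if its center is free and $t\le1$.

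In expectation, at most $3\eta m$ probes have $f>1/\eta$. We now count the other exceptional probes. With probability $1-o(1)$ as $n\to\infty$, every corner occurs at least $n/(2k)$ times, and each of the $Dk/2$ possible probe vectors occurs at most $4m/(Dk)$ times.

On this event, each corner without a pinned center costs at least $\eta^2n/(2k)$. The number of free centers is at most the number of such corners, and hence at most $2k\cdot\mathrm{cost}/(\eta^2n)$.

A center that serves a probe at cost at most $1/\eta$ has at most $a=1+\eta^{-3}$ soft coordinates. So at most $3^{a+1}D$ vectors $x$ have $t\le1$ with respect to it. The expected number of remaining exceptional probes is therefore at most

$$\frac{6km}{\eta^2n}\cdot3^{a+1}D\cdot\frac{4m}{Dk}+o(m)\le\eta m$$

for small $\gamma$. The expected total is at most $4\eta m$.

**Encoding a probe.** Flipping $S_i$ for a probe $i$ changes neither $\Pi$ nor the input distribution. From $(\Pi,S)$, the decoder computes the centers assigned to $i$ under both values of $S_i$. Let $t^\pm$ and $F^\pm$ be the corresponding quantities, and let $\bar F=(F^++F^-)/2$.

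Suppose the probe is exceptional in neither run. Then $t^\pm\ge1$, and there are two cases.

- If $t^+=t^-=1$, both centers are pinned, at corners that agree with $X_i$ on its nonzero coordinates. Since $f\le1/\eta<D^2$, the last coordinate of each corner matches the value of $S_i$ in its run. So the two corners are distinct and determine $X_i$. No coordinate has to be listed, and $\bar F\ge1$.
- Otherwise $t^++t^-\ge\min(t^+,t^-)+2$. Then (9) gives $\min(t^+,t^-)\le(\bar F-1)/2$. We encode $X_i$ from the center with the smaller $t$.

In both cases we list at most $(\bar F-1)/2$ coordinates.

If the probe is exceptional in some run, (9) still gives
$$\min(t^+,t^-)\le1+\bar F/4\le(\bar F-1)/2+3/2.$$
This case covers at most $8\eta m$ probes in expectation. Indicating the case and the chosen center takes $O(1)$ bits per probe.

Since $\mathbb E\bar F=\mathbb EF$ for each probe, summing the expected code lengths gives

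$$\mathsf H(X\mid\Pi,S)\le\Big(\frac{\Gamma}{2(1-\eta)^2}-\frac m2+12\eta m\Big)\log D+O(n/\eta^2).$$

Compare this with (8) and divide by $m\log D$:

$$1-\eta\le1-\frac\epsilon2+O(\eta)+O\Big(\frac1{\gamma\eta^2\log D}\Big).$$

This fails for small $\eta$ and large $D$. □

## 6. Future Work

For grid solutions, the worst-case constant is now known exactly. For unrestricted one-round protocols with the same budget, and words of $o(n)$ bits, our results leave a gap between $3$ and $2+\sqrt2$. We also do not know whether a deterministic one-round protocol can reach $2+\sqrt2$. Finally, Theorem 2 needs large $k$ and a party with many dimensions, so it does not determine the price of a grid for a fixed small $k$ or for one dimension per party.
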